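# Sharp Rates for Approximating Tail-Dependent Copulas using Sklar-Normalized Bernstein Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein copulas are popular nonparametric models of dependence, but no Bernstein copula of degree $l$ approximates a tail-dependent copula to better than order $1/l$. The conditional copula estimator of Lu and Ghosh (2023) takes values in a larger class, obtained by applying Sklar's theorem to a Bernstein distribution whose margins need not be uniform. In this paper, we determine the approximation power of that class. For the Clayton, Gumbel and Student $t$ copulas, the best error is $\exp\{-\Theta(l^{1/3})\}$. One trivariate coefficient array attains this rate at all covariate values when the copula parameters are analytic in the covariate. No tail-dependent copula admits a rate faster than $\exp\{-\Theta(l^{1/2})\}$, and this rate is attained. For the Gaussian copula the rate is $\exp\{-\Theta(l)\}$. All three rates also hold in total variation. For the first three families, the degree needed for root-$n$ estimation therefore falls from at least order $\sqrt n$ to exactly order $(\log n)^3$.

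*Keywords:* Bernstein copula, conditional copula, tail dependence, polynomials with nonnegative coefficients

## 1 Introduction

Copulas are widely used in finance, insurance and reliability, in large part because they describe how extreme outcomes occur together (see, e.g., Joe (2014)). A bivariate copula $C$ is called lower tail dependent if
$$\lambda(C)\equiv\liminf_{u\downarrow0}C(u,u)/u>0,$$
and the other corners of the unit square are treated by reflection. The Clayton, Gumbel and Student $t$ families are all tail dependent. A nonparametric model meant to replace the choice among these families should thus approximate them well.

The literature on Bernstein copulas (Sancetta and Satchell (2004); Janssen et al. (2012); Segers et al. (2017)) gives an approximation error of order $l^{-1/2}$ in general and $l^{-1}$ under smoothness, where $l$ is the degree. These copulas have no tail dependence, and the existing remedies change the building blocks. Yang et al. (2015) compose the Bernstein construction with a chosen base copula, and Pfeifer et al. (2016) use infinite partitions of unity. See also the recent preprint *Tail-dependent smooth empirical copulas* (2026).

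Another approach is to take the copula of a mixture whose margins are unconstrained. Khaled and Kohn (2017), whose work is closest to ours, prove universal approximation results for normal mixtures, without rates. In the Bernstein setting, Lu and Ghosh (2023) differentiate a trivariate empirical checkerboard Bernstein copula (ECBC) in the covariate. The derivative has slightly nonuniform margins, so they pass to its copula. They also express its Kendall's tau and Spearman's rho in closed form.

In their work the normalization is a small-sample correction. In this paper, we ask how much more can be approximated once it is allowed. The answer is that polynomial rates become stretched exponential, and we find the exact exponents. We are not aware of an earlier faster-than-polynomial rate, or of any lower bound, for this class.

Some related ideas come from approximation theory. Polynomials with nonnegative Bernstein coefficients were studied by Lorentz (1963) and Holtz et al. (2011), and Nacu and Peres (2005) obtained geometric convergence for a fixed analytic function. Our targets are unbounded, and after the change of margins they sharpen as $l$ grows. The free margins act as a geometric refinement near the singular corner, much as the nodes do in Newman's (1964) rational approximation of $|x|$.

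## 2 Normalized Bernstein Models for Conditional Copula

Throughout, $\|\cdot\|$ is the supremum norm and $|\cdot|$ is the maximum norm of a vector. The letters $c$ and $K$ denote positive constants that may depend on the target but not on $l$, and may change between occurrences.

For $l\ge2$ and $1\le i\le l$, let $b_{l,i}(x)=l\binom{l-1}{i-1}x^{i-1}(1-x)^{l-i}$, and let $B_{l,i}$ be the corresponding beta distribution function. Given $d_{ij}\ge0$ with sum one, put
$$H(x_1,x_2)=\sum_{i,j=1}^l d_{ij}B_{l,i}(x_1)B_{l,j}(x_2),\qquad D(u_1,u_2)=H\big(F_1^{-1}(u_1),F_2^{-1}(u_2)\big),\tag{1}$$
where $F_1,F_2$ are the margins of $H$. Let $\mathcal N_l$ be the set of all such copulas $D$. The ordinary Bernstein copulas form the subset $\mathcal B_l$ for which all row sums $w_i$ and column sums $w_j'$ of $(d_{ij})$ equal $1/l$.

The sets $\mathcal N_l$ are compact, invariant under reflections, and increasing in $l$ by degree elevation. Our object of study is
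$$e_l(C)=\min_{D\in\mathcal N_l}\|C-D\|.$$
We write $e_l=\exp\{-\Theta(l^\kappa)\}$ if $e^{-Kl^\kappa}\le e_l\le e^{-cl^\kappa}$ for all large $l$.

To include a covariate $v\in[0,1]$, consider a trivariate density
$$\sum_{i,j=1}^l\sum_{k=1}^m d_{ijk}\,b_{l,i}(x_1)\,b_{l,j}(x_2)\,b_{m,k}(v),\qquad d_{ijk}\ge0.\tag{2}$$
Its conditional copula $D_v$ belongs to $\mathcal N_l$. When (2) is the ECBC density, $D_v$ is the estimator $C^{\#}(\cdot\,|v)$ of Lu and Ghosh.

Conversely, at a fixed $v$ every member of $\mathcal N_l$ is a limit of such $D_v$, even if (2) is required to be a copula density. Use the slice $(d_{ij}/m)$ for the $\lfloor m/l\rfloor$ indices $k$ nearest to $mv$, and choose the other slices to restore uniform margins. As $m\to\infty$, the binomial weights $b_{m,k}(v)/m$ concentrate on the first group.

If $w$ is the smallest positive column sum in (1), then $d_{ij}\le w_iw_j'/w$, and hence
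$$D(u,u)\le u^2/w.\tag{3}$$
Taking $w=1/l$ and $u=\lambda(C)/(2l)$ gives the benchmark
$$\min_{D\in\mathcal B_l}\|C-D\|\ge\frac{\lambda(C)^2-o(1)}{4l}.\tag{4}$$

We need one condition for the upper bound on $e_l$ and one for the lower bound. Call a positive function $f$ on $\mathbb R^2\times[0,1]$ *regular* if, for some $a,K>0$, it extends holomorphically to the union of the polydiscs
$$\Delta_a(s,v)=\{(z,z')\in\mathbb C^2\times\mathbb C:\ |z-s|<a,\ |z'-v|<a/(1+|s|)\},$$
and $|f|\le Kf(s,v)$ on each $\Delta_a(s,v)$.

**Condition A.** There is a regular function $p$ such that, for each $v\in[0,1]$, $p(\cdot,v)$ is a density with copula $C_v$. Moreover, $\int_{|s|>T}p(s,v)\,ds\le Ke^{-cT}$ for all $T>0$ and all $v$.

A single copula is covered by taking $p$ constant in $v$. For an integrable function $\psi$, write $\hat\psi(\omega)=\int\psi(r)\cos(\omega r)\,dr$.

**Condition B.** There are $\alpha,\beta>0$ and a continuous function $\Lambda(u_1,u_2)=\sqrt{u_1u_2}\,\psi(\log(u_1/u_2))$ such that
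$$\sup_{(0,t]^2}|C-\Lambda|=O(t^{1+\alpha})\ \text{ as }t\downarrow0,\qquad \hat\psi(\omega)\ge ce^{-\beta|\omega|}\ \text{ for all }\omega.$$

Here $\Lambda$ is necessarily the tail dependence function of $C$, so $0\le\psi(r)\le e^{-|r|/2}$. The following theorem provides the main result. All proofs are in the Appendix.

**Theorem 1.** *(a) Under Condition A, for every large $l$ there is a density (2) with $m=l$ such that*
$$\sup_{0\le v\le1}\|D_v-C_v\|\le\exp(-cl^{1/3}).$$
*(b) If $C$ or one of its reflections satisfies Condition B, then $e_l(C)\ge\exp(-Kl^{1/3})$ for every large $l$.*

**Remark**: The exponent can be understood as follows. An error of $e^{-T}$ requires covering a range of length about $T$ on the scale of $\log u$. The beta kernels then have width $T/\sqrt l$ on that scale, and they resolve an analytic density with error $\exp(-cl/T^2)$. The two errors balance at $T\asymp l^{1/3}$. By (3), some marginal weights must be extremely small for this to happen.

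Next, we show that tail dependence alone limits the rate, with no further assumption.

**Theorem 2.** *If $\lambda(C)>0$, then*
$$\limsup_{l\to\infty}\ l^{-1/2}\log\frac1{e_l(C)}\le\frac{\sqrt{2\pi}}{\lambda(C)}.$$

## 3 Illustrations using Parametric Families

We now apply these results to standard models. Let $(Z_1,Z_2)$ be bivariate normal with standard margins and correlation $|\rho|<1$, and let $W$ be an independent exponential variable. The copula of $(Z_1-W,Z_2-W)$ is, up to reflection, the exponential factor copula of Krupskii et al. (2018).

**Theorem 3.** *(a) Let $C_v$ be a family of Clayton ($\theta>0$), Gumbel ($\theta>1$) or Student $t$ ($\nu>0$, $|\rho|<1$) copulas whose parameters are real analytic in $v\in[0,1]$. Then Condition A holds, and each $C_v$ satisfies Condition B up to reflection. Hence $e_l(C_v)=\exp\{-\Theta(l^{1/3})\}$.*

*(b) The exponential factor copula is tail dependent and has $e_l=\exp\{-\Theta(l^{1/2})\}$.*

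*(c) The Gaussian copula with $0<|\rho|<1$ has $e_l=\exp\{-\Theta(l)\}$.*

Part (a) covers every simulation model in Lu and Ghosh (2023). Part (b) shows that the exponent in Theorem 2 cannot be improved.

Table 1 compares the two sieves. Its middle column follows from (4), except in the Gaussian case. There it follows from (3) and the relation $C(u,u)=u^{2/(1+\rho)+o(1)}$ for $\rho>0$ (Ledford and Tawn (1996)).

*Table 1: Best uniform error at degree $l$.*

| Target | Ordinary sieve $\mathcal B_l$ | Normalized sieve $\mathcal N_l$ |
|---|---|---|
| Clayton, Gumbel, Student $t$ | at least $c/l$ | $\exp\{-\Theta(l^{1/3})\}$ |
| Exponential factor | at least $c/l$ | $\exp\{-\Theta(l^{1/2})\}$ |
| Gaussian, $0<\rho<1$ | at least $l^{-1/\rho-o(1)}$ | $\exp\{-\Theta(l)\}$ |

## 4 Application to Estimation

Let $\|\cdot\|_{TV}$ denote the total variation norm of a signed measure, which for a difference of absolutely continuous copulas is the $L^1$ distance between their densities. Members of $\mathcal N_l$ can have arbitrarily large densities. Nevertheless, the two norms are comparable on $\mathcal N_l$ up to a power of $l$.

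**Theorem 4.** *(a) For all $D,\tilde D\in\mathcal N_l$, we have $\|D-\tilde D\|_{TV}\le8l^5\|D-\tilde D\|$.*

*(b) Let $\tilde C$ be any estimate of a copula $C$, and let $\hat C$ minimize $\|D-\tilde C\|$ over $D\in\mathcal N_l$. Then*
$$\|\hat C-C\|\le2\|\tilde C-C\|+e_l(C),\qquad \|\hat C-C\|_{TV}\le16l^5\|\tilde C-C\|+32\sum_{k\ge l}(k+1)^5e_k(C).$$

Taking $\tilde C=C$ shows that the last column of Table 1 also holds in total variation.

Now let $\tilde C$ be the empirical copula of $n$ i.i.d. observations, so that $E\|\tilde C-C\|=O(n^{-1/2})$. Suppose $C$ satisfies Condition A, and take $l=\lceil K(\log n)^3\rceil$ with $K$ large. The rank-based estimator $\hat C$ is a genuine copula and satisfies
$$E\|\hat C-C\|=O(n^{-1/2}),\qquad E\|\hat C-C\|_{TV}=O\big(n^{-1/2}(\log n)^{15}\big).$$
The choice $l=\lceil(\log n)^4\rceil$ requires no knowledge of $C$ and only changes the power 15 to 20.

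For the families in Theorem 3(a), a root-$n$ consistent estimator with values in $\mathcal N_l$ needs $l\ge c(\log n)^3$, whereas one with values in $\mathcal B_l$ needs $l\ge c\sqrt n$. For a conditional copula satisfying Condition A, the same projection turns a polynomial uniform rate of any pilot estimator into a total variation rate, at a logarithmic cost.

## 5 Concluding Remarks

This article shows that applying Sklar's theorem to a Bernstein distribution changes the approximation order of the sieve. By (3), no member of $\mathcal N_l$ is tail dependent, yet the usual tail-dependent families are approximated faster than any power of $l$.

The results concern the best coefficients. We do not claim these rates for the ECBC coefficients, which are computed after the margins have been made nearly uniform. The constants are not optimized, the minimization in Theorem 4 is not convex, and finite-sample performance has not been studied here. An efficient fitting method would be a useful next step. Another topic for future work is whether $l^{-1/3}\log e_l(C)$ converges for the Clayton copula.

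## References

Holtz, O., F. Nazarov, and Y. Peres (2011). New coins from old, smoothly. *Constructive Approximation 33*, 331–363.

Janssen, P., J. Swanepoel, and N. Veraverbeke (2012). Large sample behavior of the Bernstein copula estimator. *Journal of Statistical Planning and Inference 142*, 1189–1197.

Jiao, J., Y. Han, and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory 64*, 6672–6706.

Joe, H. (2014). *Dependence Modeling with Copulas*. CRC Press.

Khaled, M. A. and R. Kohn (2017). On approximating copulas by finite mixtures. arXiv:1705.10440.

Krupskii, P., R. Huser, and M. G. Genton (2018). Factor copula models for replicated spatial data. *Journal of the American Statistical Association 113*, 467–479.

Ledford, A. W. and J. A. Tawn (1996). Statistics for near independence in multivariate extreme values. *Biometrika 83*, 169–187.

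Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Mathematische Annalen 151*, 239–251.

Lu, L. and S. K. Ghosh (2023). Nonparametric estimation of conditional copula using smoothed checkerboard Bernstein sieves. arXiv:2311.02808.

Nacu, Ş. and Y. Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability 15*, 93–115.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal 11*, 11–14.

Pfeifer, D., H. A. Tsatedem, A. Mändle, and C. Girschig (2016). New copulas based on general partitions-of-unity and their applications to risk management. *Dependence Modeling 4*, 123–140.

Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory 20*, 535–562.

Segers, J., M. Sibuya, and H. Tsukahara (2017). The empirical beta copula. *Journal of Multivariate Analysis 155*, 35–51.

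*Tail-dependent smooth empirical copulas* (2026). arXiv:2612.24842.

Yang, J., Z. Chen, F. Wang, and R. Wang (2015). Composite Bernstein copulas. *ASTIN Bulletin 45*, 445–475.

## Appendix

We use two standard facts. First, let $p$ be a density on $\mathbb R^2$ with copula $C$. If $f\ge0$ and $\|f-p\|_{L^1}\le\varepsilon<1$, then the copula $D$ of $f/\int f$ satisfies
$$\|C-D\|\le6\varepsilon.\tag{5}$$
Indeed, the two joint distribution functions differ by at most $2\varepsilon$, as do their margins, and copulas are 1-Lipschitz in each argument.

Second, let $\psi$ be bounded, continuous and integrable with $\hat\psi\ge0$. For real $\zeta_j$ and $h>0$, Fourier inversion for the even part of $\psi$ gives
$$\sum_{i,j}\zeta_i\zeta_j\psi((i-j)h)=\frac1{2\pi}\int\hat\psi(\omega)\Big|\sum_j\zeta_je^{\mathrm ij h\omega}\Big|^2d\omega\ \ge\ \frac1h\min_{|\omega|\le\pi/h}\hat\psi(\omega)\sum_j\zeta_j^2.\tag{6}$$

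### Proof of Theorem 1

For a polynomial $P$ of degree at most $N$ in each of three variables, let $P^\sharp(I)$, $I\in\{0,\dots,N\}^3$, be its Bernstein coefficients. Thus $P(x)=E\,P^\sharp(I)$ when the $I_j$ are independent Binomial$(N,x_j)$. The next lemma corrects the sampled values of a function by its derivatives, in the spirit of Lorentz (1963). The bound on $\kappa_k$ in its proof is of a kind familiar from functional estimation (e.g., Jiao et al. (2018)).

**Lemma 1.** *Let $0<r\le1$ and $Nr^2\ge4$. Let $q>0$ on $[0,1]^3$ be holomorphic on the polydiscs $|z-x|\le4r$, $x\in[0,1]^3$, with $|q(z)-q(x)|\le q(x)/8$ on each. Then some polynomial $P$ with positive Bernstein coefficients of degree $N$ satisfies $|P-q|\le132e^{-Nr^2/6}q$ on $[0,1]^3$.*

*Proof.* In one variable, let $t=i/N$ and let $\kappa_k$ be the $i$th Bernstein coefficient of $(x-t)^k$. Taking the $i$th coefficient of $(1+z(x-t))^N$ gives
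$$\sum_k\binom Nk\kappa_kz^k=(1+z(1-t))^i(1-zt)^{N-i}.$$
Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, the right side has modulus at most $e^{N|z|^2/8}$. Cauchy's estimate on $|z|=2\sqrt{k/N}$, with $\binom Nk\ge(N/k)^k$, yields $|\kappa_k|\le(k/N)^{k/2}$.

Put $M=\lfloor Nr^2/4\rfloor\ge1$, so that $|\kappa_k|\le(r/2)^k$ for $k\le M$. Expand a trivariate polynomial $Q$ of total degree at most $M$ about $t=I/N$. Cauchy's estimates give
$$|Q^\sharp(I)|\le8\max_{|z-t|\le r}|Q(z)|.\tag{7}$$

Let $J_x$ be the Taylor polynomial of $q$ at $x$ of total degree $M$. For $k\ge1$, the homogeneous Taylor term of degree $k$ is bounded by $(q(x)/8)(|z-x|/(4r))^k$. Therefore:

1. $|J_x(z)-q(x)|\le q(x)/24$ if $|z-x|\le r$.
2. $|J_x(z)-q(z)|\le2^{-M}q(x)/8$ if $|z-x|\le2r$.
3. $|J_x(z)|\le2q(x)\max\{1,|z-x|/(2r)\}^M$ for all $z$.

Define $P$ by $P^\sharp(I)=J_t^\sharp(I)$ with $t=I/N$. By (7) and the first bound, $|P^\sharp(I)-q(t)|\le q(t)/3$, so these coefficients are positive. Since $J_x(x)=q(x)$,
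$$P(x)-q(x)=E\big[J_t^\sharp(I)-J_x^\sharp(I)\big].$$

Let $\delta=|t-x|$. If $\delta\le r$, then (7) and the second bound show that the bracket is at most $3\cdot2^{-M}q(x)$ in modulus. If $\delta>r$, iterating the hypothesis gives $q(t)\le e^{\delta/r}q(x)$. With (7) and the third bound, the bracket is then at most
$$18q(x)e^{M\delta/r}\le18q(x)e^{N\delta^2/4}.$$
Hoeffding's inequality $\Pr(\delta>s)\le6e^{-2Ns^2}$ implies $Ee^{N\delta^2}\le7$. Hence
$$|P(x)-q(x)|\le\big(3\cdot2^{-M}+126e^{-3Nr^2/4}\big)q(x)\le132e^{-Nr^2/6}q(x).\qquad\square$$

*Part (a).* By the Schwarz lemma we may decrease $a$ so that $|p/p(s,v)-1|\le1/8$ on the closure of each $\Delta_a(s,v)$. Set $T=l^{1/3}$ and
$$q(x_1,x_2,v)=4T^2\,p\big(T(2x_1-1),\,T(2x_2-1),\,v\big).$$
For each $v$, this is a density on $\mathbb R^2$ with copula $C_v$ and with mass at most $Ke^{-cT}$ outside the unit square.

Lemma 1 applies with $N=l-1$ and $r=a/(8T)$, for which $Nr^2\asymp l^{1/3}$. The resulting $P$ is a positive multiple of a density (2) with $m=l$. Extend it by zero outside the cube. Then $\|P(\cdot,v)-q(\cdot,v)\|_{L^1}\le Ke^{-cl^{1/3}}$ uniformly in $v$, and (5) finishes the proof.

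*Part (b).* We first show that every $D\in\mathcal N_l$ is close to a kernel of rank much smaller than $l$. For fixed $x_2$, the Bernstein coefficients of $H(\cdot,x_2)$ in degree $l$ lie in $[0,1]$. Write
$$H(\sin^2\vartheta,x_2)=\sum_{|k|\le l}c_k(x_2)e^{2\mathrm ik\vartheta},\qquad c_{-k}=c_k.$$
We have $|\sin(\vartheta+\mathrm i\tau)|^2+|\cos(\vartheta+\mathrm i\tau)|^2=\cosh2\tau\le e^{2\tau^2}$. The function is therefore bounded by $e^{2l\tau^2}$ on the lines at heights $\pm\tau$. Shifting the Fourier integral by $\tau=|k|/(2l)$ gives $|c_k|\le e^{-k^2/(2l)}$.

Take any $M\ge1$ and points $t_0,\dots,t_M\in[0,1]$, and write $F_1^{-1}(t_j)=\sin^2\vartheta_j$. Choose $\xi\in\mathbb R^{M+1}$ with $\sum_j\xi_j^2=1$ orthogonal to the $M$ vectors $(\cos2k\vartheta_j)_j$, $0\le k<M$. Since $(\sum_j|\xi_j|)^2\le M+1$,
$$\Big|\sum_{i,j}\xi_i\xi_jD(t_i,t_j)\Big|\le(M+1)\,2l\,e^{-M^2/(2l)}.\tag{8}$$

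By reflection invariance, assume that $C$ itself satisfies Condition B. For a constant $A$ to be chosen, let
$$T=Al^{1/3},\qquad h=\frac{4\pi\beta}{\alpha T},\qquad M=\Big\lfloor\frac{\alpha T}{2h}\Big\rfloor=\Big\lfloor\frac{\alpha^2T^2}{8\pi\beta}\Big\rfloor,\qquad t_j=e^{-T-jh}.$$
Then $e^{-(1+\alpha/2)T}\le t_j\le e^{-T}$. Applying (6) with $\zeta_j=\xi_j\sqrt{t_j}$ gives
$$\sum_{i,j}\xi_i\xi_j\Lambda(t_i,t_j)\ge ch^{-1}e^{-(1+3\alpha/4)T}.$$
Comparing this with (8), we obtain
$$\|C-D\|\ge\frac{c\,e^{-(1+3\alpha/4)T}}{h(M+1)}-Ke^{-(1+\alpha)T}-2le^{-M^2/(2l)}.$$
Here $h(M+1)=O(T)$ and $M^2/(2l)\ge c'A^3T$ for large $l$, with $c'>0$ depending only on $\alpha$ and $\beta$. Choose $A$ with $c'A^3\ge2+\alpha$. The first term then dominates, and $\|C-D\|\ge e^{-(1+\alpha)T}$ for all large $l$, uniformly in $D$. $\square$

### Proof of Theorem 2

Let $D\in\mathcal N_l$, $Q_1=\sum_iw_iB_{l,i}^2$ and $Q_2=\sum_jw_j'B_{l,j}^2$. Applying $xy\le(x^2+y^2)/2$ in (1) gives
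$$D(u,u)\le\tfrac12Q_1(F_1^{-1}(u))+\tfrac12Q_2(F_2^{-1}(u)).$$
Since $F_1=\sum_iw_iB_{l,i}$, we have $Q_1/F_1\to0$ at zero and $Q_1'\le2F_1\max_ib_{l,i}$. Integration by parts yields
$$\int_0^1\frac{Q_1}{F_1^2}\,dF_1=-1+\int_0^1\frac{Q_1'}{F_1}\,dx\le2\int_0^1\max_ib_{l,i}(x)\,dx,$$
and the same holds for $Q_2$.

By the local limit theorem, $l^{-1/2}\max_ib_{l,i}(x)\to\{2\pi x(1-x)\}^{-1/2}$. The standard bound on the largest binomial probability dominates this sequence by $K\{x(1-x)\}^{-1/2}$. Thus, uniformly in $D$,
$$\int_0^1D(u,u)u^{-2}\,du\le(1+o(1))\sqrt{2\pi l}.\tag{9}$$

Fix $0<\lambda'<\lambda(C)$ and $u_0$ such that $C(u,u)\ge\lambda'u$ on $(0,u_0]$. Let $D$ attain $\varepsilon=e_l(C)$, which is positive by (3). If $\varepsilon<u_0$, the left side of (9) is at least
$$\int_\varepsilon^{u_0}(\lambda'u-\varepsilon)u^{-2}\,du\ge\lambda'\log(u_0/\varepsilon)-1.$$
This last lower bound is trivial if $\varepsilon\ge u_0$. Letting $l\to\infty$ and then $\lambda'\uparrow\lambda(C)$ proves the theorem. $\square$

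### Proof of Theorem 3

*Part (a), Condition A.* The functions $e^{\pm s_j}$ and positive analytic functions of $v$ are regular. So are sums and products of regular functions.

If $f$ is regular and $g$ is real analytic on $[0,1]$, then $f^{g(v)}$ is also regular. To see this, note that by the Schwarz lemma $\log f$ is holomorphic with uniformly bounded oscillation on the $\Delta_a(s,v)$ for small $a$. In particular $|\log f(s,v)|\le K(1+|s|)$. As $g$ varies by at most $K/(1+|s|)$ on $\Delta_a(s,v)$, the product $g\log f$ has bounded oscillation too.

In each representation below, the margins have exponential tails uniformly in $v$, so only regularity needs checking.

For the Clayton copula, take $u_j=(1+e^{-s_j})^{-1/\theta}$. The density
$$p=\theta^{-2}(1+\theta)\,e^{-s_1-s_2}\,(1+e^{-s_1}+e^{-s_2})^{-2-1/\theta}$$
is regular by the rules above.

For the $t$ copula, write the bivariate $t$ vector as $x_j=\sinh s_j$. Then
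$$p=\frac{\cosh s_1\cosh s_2}{2\pi\sqrt{1-\rho^2}}\,Q^{-1-\nu/2},\qquad Q=1+\frac{x_1^2-2\rho x_1x_2+x_2^2}{\nu(1-\rho^2)}.$$
With $S=\cosh^2s_1+\cosh^2s_2$, we have $Q(s,v)\ge cS$ and $|Q|\le KS$ on $\Delta_a(s,v)$. Hence $Q$ and $p$ are regular.

For the Gumbel copula, take $u_j=(1+e^{-s_j})^{-1}$. The function $x_j=-\log u_j=\int_0^\infty(1+e^{s_j+t})^{-1}dt$ is an integral of translates of one regular function, and so is regular. Then $R=(x_1^\theta+x_2^\theta)^{1/\theta}$ is regular, and
$$p=e^{-R}(x_1x_2)^{\theta-1}R^{1-2\theta}(R+\theta-1)\prod_{j=1}^2(1+e^{s_j})^{-1}.$$
It remains to treat $e^{-R}$, for which we bound the oscillation of $R$ in $s$ and in $v$.

The function $-\partial R/\partial s_j=(x_j/R)^{\theta-1}/(1+e^{s_j})$ is regular and at most one at real points, so it is bounded on the polydiscs. For real $s$ with, say, $x_1\ge x_2$, write $R=x_1(1+e^{-\theta y})^{1/\theta}$, where $y=\log(x_1/x_2)\ge0$. For $v$ in a fixed complex neighborhood of $[0,1]$, the factor $1+e^{-\theta y}$ has modulus at most 2 and real part bounded away from zero, uniformly in $y$. Thus $|R|\le K(1+|s|)$ on that neighborhood, and Cauchy's estimate bounds the oscillation in $v$.

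*Part (a), Condition B.* For the Clayton copula, $\Lambda=(u_1^{-\theta}+u_2^{-\theta})^{-1/\theta}$ and $C=\Lambda(1-\Lambda^\theta)^{-1/\theta}$, so $\alpha=\theta$ works.

For the survival Gumbel copula, the expansions of $\log(1-u)$ and $e^{-R}$ give $\Lambda=u_1+u_2-(u_1^\theta+u_2^\theta)^{1/\theta}$ with $\alpha=1$.

For the $t$ copula, symmetry gives $C(u_1,u_2)=\Pr\{X_1>x(u_1),X_2>x(u_2)\}$, where the upper quantile is $x(u)=(c_\nu/u)^{1/\nu}\{1+O(u^{2/\nu})\}$. For $u_1,u_2\le t$, the density on this quadrant is $1+O(t^{2/\nu})$ times a function $f_0\propto(x_1^2-2\rho x_1x_2+x_2^2)^{-1-\nu/2}$. The upper quadrant integral $J$ of $f_0$ is decreasing and homogeneous of degree $-\nu$. Hence $\Lambda=J((c_\nu/u_1)^{1/\nu},(c_\nu/u_2)^{1/\nu})$ works with $\alpha=2/\nu$.

In all three cases, differentiation gives
$$\partial_1\partial_2\Lambda=(u_1u_2)^{-1/2}\,\chi(\log(u_1/u_2)),\qquad \chi(r)\propto(\cosh br-\varrho)^{-\gamma}.$$
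The triple $(b,\varrho,\gamma)$ equals $(\theta/2,0,2+1/\theta)$, $(\theta/2,0,2-1/\theta)$ and $(1/\nu,\rho,1+\nu/2)$, respectively. Also $\chi=\psi/4-\psi''$, so $\hat\psi=\hat\chi/(\omega^2+1/4)$. It thus suffices to bound $\hat\chi$ from below.

With $\varphi=\arccos\varrho$, the product formula for the sine gives
$$\frac{\chi(r)}{\chi(0)}=\prod_{j\in\mathbb Z}\Big(1+\frac{b^2r^2}{(\varphi+2\pi j)^2}\Big)^{-\gamma}.$$
Each factor is the characteristic function of a difference of two independent gamma variables, and the variances are summable. Therefore $\hat\chi$ is proportional to the density of $G+Y$, where $G$ is gamma with shape $\gamma>1$, and $Y$ is independent of $G$ and unbounded below.

Choose $y_0$ with $\Pr(-y_0\le Y\le-1)>0$, and let $f_G$ be the density of $G$. For $\omega\ge0$,
$$\hat\chi(\omega)\ge c\min_{1\le y\le y_0}f_G(\omega+y)\ge ce^{-K\omega}.$$
Since $\hat\chi$ is even, Condition B holds.

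The remaining parts need a lemma for normal densities whose width is comparable to that of the beta kernels. Put $N=l+1$. Under $x=(1+\tanh t)/2$, the density $b_{l,i}$ becomes a multiple of $e^{(2i-N)t}\cosh^{-N}t$. Let $\mathcal K$ be the cone of nonnegative combinations of these $l$ functions.

**Lemma 2.** *For $N\ge8$ and $|\mu|\le1/10$ there is $f_\mu\in\mathcal K$, with coefficients measurable in $\mu$, such that*
$$\int_{\mathbb R}\big|f_\mu(t)-e^{-N(t-\mu)^2/4}\big|\,dt\le Ke^{-N/100},$$
*where $K$ is an absolute constant.*

*Proof.* Define $L(z)=e^{-Nz^2/4}\cosh^Nz$ and, for real $k$,
$$g(k)=\frac1{\pi\mathrm i}\int_{-\mathrm i\pi/2}^{\mathrm i\pi/2}L(z)e^{-kz}\,dz.$$

First, we show that $g(k)>0$ for $|k|\le N/4$. The case $k=0$ is clear and $g$ is even, so let $k>0$. At $z=x+\mathrm iy$ with $|y|<\pi/2$, the integrand has argument $Ny\{q_y(x)-k/N\}$, where
$$q_y(x)=\frac{\arctan(\tanh x\tan y)}y-\frac x2,\qquad q_0(x)=\tanh x-\frac x2.$$
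This function is smooth in $(x,y)$, even in $y$ and concave in $x\ge0$. It satisfies $q_y(0)=0$ and, by concavity of $\arctan$, $q_y(1)\ge\tanh1-1/2>1/4$.

So $q_y(x)=k/N$ has a unique root $x(y)\in(0,1)$, at which the slope is positive. The root is smooth and even in $y$. It tends to zero as $|y|\to\pi/2$, because $q_y(x)\to1-x/2$ for each fixed $x\in(0,1]$.

Deform the contour to $z=x(y)+\mathrm iy$, taking symmetric limits at its ends. On this curve the integrand is positive and even in $y$, while $dz=(x'(y)+\mathrm i)\,dy$ with $x'$ odd. It follows that $g(k)>0$.

Next, let $k$ run through the reals with $|k|\le N/4-1$ and $k+N\mu/2\in N+2\mathbb Z$. Put
$$S(t)=\sum_kg(k)e^{kt},\qquad f_\mu(t)=e^{N\mu t/2-N\mu^2/4}\,S(t)\cosh^{-N}t.$$
Then $f_\mu\in\mathcal K$. Summing a geometric series gives
$$\sum_ke^{k(t-z)}=\frac{e^{m_1(z-t)}-e^{-m_2(z-t)}}{2\sinh(z-t)}$$
for some $m_1,m_2\in(N/4-2,N/4]$.

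Let $\Gamma$ be the boundary of the rectangle $|x|\le2/5$, $|y|\le\pi/2$. Let $\Gamma_-$ and $\Gamma_+$ be its left and right halves, both running from $-\mathrm i\pi/2$ to $\mathrm i\pi/2$. For real $t\ne\pm2/5$, integrate along $\Gamma_+$ and move the first term to $\Gamma_-$. The only possible pole is $z=t$, so
$$S(t)-L(t)\,\mathbb I(|t|<2/5)=\frac1{2\pi\mathrm i}\int_{\Gamma_-}\frac{L(z)e^{m_1(z-t)}}{\sinh(z-t)}\,dz-\frac1{2\pi\mathrm i}\int_{\Gamma_+}\frac{L(z)e^{-m_2(z-t)}}{\sinh(z-t)}\,dz.\tag{10}$$

We claim that $|L(z)|e^{-N|x|/4}\le e^{-0.06N}$ on $\Gamma$. With $\eta=e^{y^2/2}\in[1,4]$,
$$|L(z)|^{2/N}=\eta\,(\sinh^2x+\cos^2y)\,e^{-x^2/2}.$$
On the horizontal sides this is at most $4\sinh^2(2/5)<0.68<e^{-0.12}$. On the vertical sides, use $\cos^2y\le\eta^{-2}$ and convexity in $\eta$, which gives
$$\eta\sinh^2x+\eta^{-1}\le\max\{\cosh^2x,\ 4\sinh^2x+1/4\}=\cosh^2x\le e^{x^2}.$$
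There $|L|\le e^{Nx^2/4}=e^{0.04N}$ and $e^{-N|x|/4}=e^{-0.1N}$, which proves the claim.

Finally, $1/4+|\mu|/2\le0.3$ and $\max_t(0.3|t|-\log\cosh t)=0.0457\ldots<0.05$. Hence (10) implies
$$\big|f_\mu(t)-e^{-N(t-\mu)^2/4}\,\mathbb I(|t|<2/5)\big|\le Ke^{-N/100}\int_\Gamma\frac{|dz|}{|\sinh(z-t)|}.$$
The last integral is integrable over $t\in\mathbb R$, since $|\sinh(z-t)|^2=\sinh^2(x-t)+\sin^2y$. The integral of $e^{-N(t-\mu)^2/4}$ over $|t|>2/5$ is at most $Ke^{-0.02N}$. $\square$

*Upper bounds in (b) and (c).* Let $\sigma^2=1-|\rho|$. In both cases $C$ is the copula of $V+\sigma Z'$, where $Z'$ has independent standard normal components and is independent of $V$. In (b), $\Pr(|V|>T)\le Ke^{-cT}$. In (c), $\Pr(|V|>T)\le Ke^{-cT^2}$.

Multiply the vector by $\sigma^{-1}\sqrt{2/N}$. Its density becomes
$$\frac N{4\pi}\,E\prod_{j=1}^2e^{-N(t_j-\mu_j)^2/4},\qquad \mu=\sigma^{-1}\sqrt{2/N}\,V.$$
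Discard the event $|\mu|>1/10$, and on its complement replace each factor by $f_{\mu_j}(t_j)$. The result is a nonnegative combination of products of members of $\mathcal K$, so after normalization its copula lies in $\mathcal N_l$. By Lemma 2 and (5),
$$e_l(C)\le KNe^{-N/100}+K\Pr\big(|V|>\sigma\sqrt l/15\big).$$
This is at most $e^{-c\sqrt l}$ in (b) and $e^{-cl}$ in (c) for large $l$.

*Lower bound in (b).* Let $W$ have rate $\tau$. For $x>0$, the probability that both components are below $-x$ is at least $\Pr(Z_1\le0,Z_2\le0)e^{-\tau x}$. Each marginal probability is at most $e^{\tau^2/2}e^{-\tau x}$. So $\lambda(C)>0$, and Theorem 2 applies.

*Lower bound in (c).* By reflection assume $\rho>0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $t_j=j/\sqrt l$ for $0\le j\le l$. For a copula $D$, let $\mathbf M_D$ have entries $E\,\phi(X_1-t_i)\phi(X_2-t_j)$, where $(X_1,X_2)$ has copula $D$ and standard normal margins.

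If $D\in\mathcal N_l$, this law is a mixture of at most $l$ product measures, so $\mathbf M_D$ is singular. By Hoeffding's covariance identity, the entries of $\mathbf M_C-\mathbf M_D$ are
$$\iint(C-D)(\Phi(x_1),\Phi(x_2))\,\phi'(x_1-t_i)\,\phi'(x_2-t_j)\,dx_1dx_2.$$
Each is at most $\|C-D\|$ in modulus, because $\int|\phi'|<1$. The smallest eigenvalue of $\mathbf M_C$ is therefore at most $(l+1)\|C-D\|$.

On the other hand, $(\mathbf M_C)_{ij}$ is the value at $(t_i,t_j)$ of the centered normal density with variances 2 and covariance $\rho$. It equals $\gamma_i\gamma_j\psi(t_i-t_j)$, where
$$\psi(r)=e^{-\rho r^2/(8-2\rho^2)},\qquad \gamma_j=c\,e^{-t_j^2/(4+2\rho)}\ge ce^{-l/4}.$$
Since $\hat\psi$ is Gaussian, (6) with $h=l^{-1/2}$ bounds the smallest eigenvalue below by $e^{-Kl}$. Hence $e_l(C)\ge e^{-Kl}$ after enlarging $K$. $\square$

### Proof of Theorem 4

*Part (a).* Let $f=D-\tilde D$, and let $F,\tilde F$ be the first margins of the underlying Bernstein distributions. All sections $f(\cdot,u_2)$ lie in the span $\mathcal V$ of the functions $B_{l,i}\circ F^{-1}$ and $B_{l,i}\circ\tilde F^{-1}$. Its dimension is $r\le2l$.

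Each $g\in\mathcal V$ has the form $P\circ F^{-1}+\tilde P\circ\tilde F^{-1}$, with polynomials of degree at most $l$. The map $u\mapsto(F^{-1}(u),\tilde F^{-1}(u))$ injects the level set $\{g=y\}$ into the common zeros of
$$F(x)-\tilde F(\tilde x)\qquad\text{and}\qquad P(x)+\tilde P(\tilde x)-y.$$
An irreducible factor of the first polynomial divides the second for at most one $y$. By Bézout's theorem, all but finitely many level sets thus have at most $l^2$ points.

By Banach's indicatrix theorem, the total variation of a continuous function is the integral over $y$ of the number of points in its level set. So $g$ has variation at most $2l^2\|g\|$. The same bound applies to the sections $f(u_1,\cdot)$.

As in Auerbach's lemma, take a basis $g_1,\dots,g_r$ of $\mathcal V$ and points $t_1,\dots,t_r$ maximizing $|\det(g_i(t_j))|$. By Cramer's rule, the Lagrange functions $L_k\in\mathcal V$ for these points satisfy $\|L_k\|\le1$, and
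$$f(u_1,u_2)=\sum_{k=1}^rL_k(u_1)\,f(t_k,u_2).$$
Each term defines a product signed measure of norm at most $(2l^2)^2\|f\|$. Summing over $k$ gives $\|f\|_{TV}\le8l^5\|f\|$.

*Part (b).* The first inequality follows from the triangle inequality. For the second, assume that the series converges, and let $D_k$ attain $e_k=e_k(C)$. Since $\mathcal N_k\subset\mathcal N_{k+1}$, part (a) gives $\|D_{k+1}-D_k\|_{TV}\le16(k+1)^5e_k$. So $D_k$ converges in total variation, necessarily to $C$, and
$$\|D_l-C\|_{TV}\le16\sum_{k\ge l}(k+1)^5e_k.$$
Moreover, $\|\hat C-D_l\|\le2\|\tilde C-D_l\|\le2\|\tilde C-C\|+2e_l$. Applying part (a) to $\hat C$ and $D_l$ and adding the two bounds completes the proof. $\square$
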